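\documentclass[a4paper,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{tikz}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ba}{\bm{a}}
\newcommand{\be}{\bm{e}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bt}{\bm{t}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bth}{\bm{\theta}}

\begin{document}
\title{Universality and a Two-Thirds Law for Pruning in SBL With Scale-Mixture Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse Bayesian learning (SBL) fits one prior scale per dictionary column by maximizing the marginal likelihood, and prunes the columns whose scale is zero. The local test that admits a single column is known not to depend on the shape of the prior. We determine how this shape affects the joint estimate when the dictionary samples a continuous parameter on a grid of $M\to\infty$ points.

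Every continuous Gaussian scale mixture with finite variance yields, in the limit, the evidence and the signal posterior of classical gridless SBL. This holds for general smooth noise, and it fails for every prior that is not a Gaussian scale mixture. The pruning pattern, however, is very different from the classical one. For a scalar parameter, Gaussian noise, finite kurtosis and almost every observation, each source of the classical solution is replaced by $(C+o(1))M^{2/3}$ retained columns. The constant is explicit, and the fitted variances lie on a parabola. We obtain the corresponding law in any dimension and for heavy tails, including the horseshoe and Student-$t$ priors with infinite variance, whose limit is SBL with a stable prior.
\end{abstract}

\section{Introduction}

SBL \cite{tipping} gives each weight of a linear model a zero-mean Gaussian prior and estimates the variances from the data. Its fast version (F-SBL) \cite{faul,fast} maximizes the marginal likelihood one variance at a time, and a closed-form test decides whether that variance is zero. With $N$ observations, the local maxima retain at most $N$ columns, however large the dictionary is \cite{wipf}. This is one reason why SBL suits problems such as direction finding \cite{gerstoft}, where the columns sample a continuous parameter on a fine grid and the retained ones are read as sources.

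M\"oderl, Leitinger and Fleury \cite{mlf} studied how much of this mechanism needs Gaussian distributions. For even scale families with a finite fourth moment, they showed that a column is retained if the partly marginalized likelihood has positive curvature at zero, and they gave a companion condition for pruning. Neither condition involves the shape of that column's prior. Yoshida and Watanabe \cite{yoshida} obtained a related threshold for one lasso-type hyperparameter. Both works vary a single hyperparameter. They leave open what the method returns when all hyperparameters are fitted: does the prior change the estimate, and how many columns survive? We answer both questions on fine grids. The large-system analysis in \cite{xiao} concerns a different limit and the Gaussian prior.

Several ideas from other settings are relevant. Finite-variance priors become Gaussian under a prescribed scaling in wide networks \cite{neal} and on fine discretizations \cite{lassas}, and \cite{neal} also considers stable limits. In SBL no scaling is prescribed. The estimator may put all variance on one column, and we have to prove that it does not. Duval and Peyr\'e \cite{duval} showed that the lasso on a thin grid represents a spike by two neighbouring columns. Our test function plays the role of their dual certificate. Finally, cube-root support widths also arise in quadratically regularized optimal transport \cite{nutz}. There the quadratic penalty is imposed, whereas here it results from marginalization.

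\subsection*{Contribution}
\begin{itemize}
\item We prove that SBL with a continuous Gaussian scale mixture of finite variance converges to classical gridless SBL, and that the scale-mixture property is necessary. For the Laplace prior the result extends from global maximizers to the fixed points of F-SBL. Mixtures of stable laws have a stable limit instead (Theorems~\ref{th:univ} and~\ref{th:conv}).
\item We find the exact asymptotic number of columns retained around a source, and the profile of their hyperparameters (Theorem~\ref{th:law} and Table~\ref{tab}).
\item For Gaussian noise and finite-variance priors, we prove that the nondegeneracy required by this law holds for almost every observation (Theorem~\ref{th:ae}).
\end{itemize}

\section{Signal Model and Sparse Bayesian Learning}

Let $\Omega=(\R/\mathbb{Z})^d$ be the parameter space, and let $\omega_1,\dots,\omega_M$ be the regular grid with spacing $M^{-1/d}$. The observation is
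\begin{equation}
\by=\bm{A}\bm{x}+\bm{v}=\sum_{i=1}^M \ba(\omega_i)x_i+\bm{v}\in\R^N,
\end{equation}
where the noise $\bm{v}$ is independent of $\bm{x}$ and has a known probability density function (PDF) $g$. Limits are taken as $M\to\infty$, possibly along a subsequence, with $N$, $\ba(\cdot)$, $g$ and $\by$ fixed.

As in \cite{mlf}, the weights are independent and their priors belong to a common scale family. We index it by $\theta_i\in[0,\infty)$. For priors with finite variance, $\theta_i$ is that variance, i.e., the inverse of the precision $\gamma_i$ in \cite{mlf}. Column $i$ is \emph{pruned} if $\theta_i=0$ and \emph{retained} otherwise. SBL maximizes the exact marginal likelihood
\begin{equation}
L(\bth)=\E_{\bth}\, g(\by-\bm{A}\bm{x}).
\end{equation}
We call $\bth$ a \emph{fixed point} of F-SBL if no change of a single entry increases $L$ and if $L(\bth)\ge L(\bm{0})$. The second condition is automatic when the algorithm starts from the empty model. Global maximizers are fixed points.

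To compare different grids, we identify $\bth$ with the measure $\mu_{\bth}=\sum_i\theta_i\delta_{\omega_i}$. For Gaussian priors, $\bm{A}\bm{x}$ is Gaussian with covariance $\int\ba\ba^\T\dd\mu_{\bth}$. \emph{Classical gridless SBL} maximizes the resulting likelihood over all finite positive measures on $\Omega$.

\section{Analysis of the Marginal Likelihood on Fine Grids}

We work under the following assumptions.
\begin{enumerate}
\item[A1:] $\ba:\Omega\to\R^N\setminus\{\bm{0}\}$ is twice continuously differentiable.
\item[A2:] $g$ is positive and continuous, and its characteristic function $\hat g(\bt)$ decays faster than every power of $\|\bt\|$.
\item[A3:] For some $\alpha\in[1,2]$, $x_i=(\theta_iW_i)^{1/\alpha}Z_i$ with all $W_i,Z_i$ independent. Here $Z_i$ has characteristic function $e^{-|t|^\alpha/2}$, and $W_i$ is a copy of a positive random variable $W$ that has a PDF and mean one.
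\end{enumerate}
Assumption A2 covers Gaussian, Student-$t$ and logistic noise. For $\alpha=2$, A3 describes the continuous Gaussian scale mixtures with finite variance \cite{andrews}. For example, an exponential $W$ gives the Laplace prior. For $\alpha<2$, $Z_i$ is stable and the variance is infinite. Note that $W_i$ is integrated out, unlike in methods that maximize over Gaussian variances under a hyperprior.

Define
\begin{equation}
\phi(s)=\E\,e^{-sW},\qquad \rho(s)=1+\phi'(s)/\phi(s).
\end{equation}
Since $\log\phi$ is strictly convex and decreasing, $\rho$ increases strictly from $\rho(0)=0$ and stays below one. The next assumption is needed only for counting columns.
\begin{enumerate}
\item[A4:] There is $\tau\in(0,1]$ such that $\rho(us)/\rho(s)\to u^\tau$ as $s\downarrow0$, for every $u>0$.
\end{enumerate}
If $W$ has finite variance, then $\rho(s)\sim s\operatorname{Var}W$ and A4 holds with $\tau=1$. For $\alpha=2$ this is the fourth-moment assumption of \cite{mlf}, and $\operatorname{Var}W=\kappa_4/3$, where $\kappa_4>0$ is the excess kurtosis of the prior.

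Put $k(\bt)=(2\pi)^{-N}\operatorname{Re}[\hat g(\bt)e^{-\mathrm{i}\bt^\T\by}]$, $r_\omega(\bt)=|\ba(\omega)^\T\bt|^\alpha/2$ and $r_i=r_{\omega_i}$. Fourier inversion gives
\begin{equation}\label{eq:L}
L(\bth)=\int k\,\Phi_{\bth}\dd\bt,\qquad \Phi_{\bth}=\prod_{i=1}^M\phi(\theta_ir_i).
\end{equation}
For a finite positive measure $\mu$ on $\Omega$, let
\begin{equation}
\Lambda(\mu)=\int k\,\Psi_\mu\dd\bt,\qquad \Psi_\mu=e^{-\int r_\omega\,\mu(\mathrm{d}\omega)}.
\end{equation}
This is the gridless likelihood for the $\alpha$-stable prior, and $\Psi_\mu$ is the characteristic function of the noise-free signal. For $\alpha=2$ it is the objective of classical gridless SBL. The two likelihoods are related by
\begin{equation}\label{eq:mix}
L(\bth)=\E\,\Lambda\Big(\sum_i\theta_iW_i\delta_{\omega_i}\Big).
\end{equation}
We also need the \emph{test functions}
\begin{equation}
\eta_{\bth}(\omega)=-\!\int k\,\Phi_{\bth}r_\omega\dd\bt,\quad
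\eta_\mu(\omega)=-\!\int k\,\Psi_\mu r_\omega\dd\bt .
\end{equation}
The second is the derivative of $u\mapsto\Lambda(\mu+u\delta_\omega)$ at zero. We call $\{\omega:\eta_\mu(\omega)=0\}$ the \emph{contact set}. The measure $\mu$ is \emph{stationary} if $\eta_\mu\le0$ and the support of $\mu$ lies in the contact set. Differentiating \eqref{eq:L} yields the identity on which our analysis rests:
\begin{equation}\label{eq:grad}
\frac{\partial L}{\partial\theta_i}=\eta_{\bth}(\omega_i)+\int k\,\Phi_{\bth}\,r_i\,\rho(\theta_ir_i)\dd\bt .
\end{equation}
At a fixed point, \eqref{eq:grad} is zero for retained columns and nonpositive for pruned ones.

\subsubsection*{Remark 1}
Let column $i$ be pruned, let $f(x)$ be the likelihood of $x_i=x$ with the other weights integrated out, and put $\bar R_1(x)=f(x)+f(-x)-2f(0)$ as in \cite{mlf}. Then
\[
\bar R_1(x)=2\int k\,\Phi_{\bth}\big[\cos(x\,\ba(\omega_i)^\T\bt)-1\big]\dd\bt .
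\]
For $\alpha=2$ this gives $\eta_{\bth}(\omega_i)=f''(0)/2$, the quantity in \cite[Theorem~2]{mlf}. For $\alpha<2$ it shows that $\eta_{\bth}(\omega_i)$ is a positive multiple of the fractional derivative $\int_0^\infty\bar R_1(x)x^{-1-\alpha}\dd x$. Within each class, the prior of column $i$ enters its own test only after the column has been admitted. For finite kurtosis, it does so through the remainder in \cite[Lemma~1]{mlf}, whose order is in general exactly $\gamma^{-2}$, although it is written there as $o(\gamma^{-2})$.
\medskip

From now on $\bth$ denotes a sequence with one vector per grid. We say that $\bth$ \emph{dissolves into} $\mu$ if $\max_i\theta_i\to0$ and $\mu_{\bth}\to\mu$ weakly.

\begin{lemma}\label{lem}
Let A1--A3 hold.
\begin{enumerate}
\item[(a)] $\Lambda(\mu)\to0$ as $\mu(\Omega)\to\infty$, and $L(\bth)\to0$ as $\sum_i\theta_i\to\infty$, uniformly over all grids. Hence $L$ and $\Lambda$ attain their maxima, and $\sum_i\theta_i$ is bounded over all fixed points.
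\item[(b)] If $\bth$ dissolves into $\mu$, then $\Phi_{\bth}\to\Psi_\mu$ locally uniformly, $L(\bth)\to\Lambda(\mu)$, and $\eta_{\bth}\to\eta_\mu$ in $C^2(\Omega)$. The posterior of $\bm{A}\bm{x}$ converges weakly to the posterior under the prior with characteristic function $\Psi_\mu$.
\item[(c)] If, in addition, the $\bth$ are fixed points, then $\mu$ is stationary and the retained grid points accumulate only in the contact set.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take measures $\mu_n$ whose masses diverge. Along a subsequence, $\mu_n/\mu_n(\Omega)$ converges to a probability measure $\bar\mu$. Since $\int r_\omega(\bt)\,\bar\mu(\mathrm{d}\omega)>0$ for $\bt$ outside a proper subspace, $\int r_\omega\dd\mu_n\to\infty$ for almost every $\bt$. Dominated convergence gives $\Lambda(\mu_n)\to0$. The same argument applies to $L$, because log-convexity gives $\Phi_{\bth}\le\phi(\int r_\omega\dd\mu_{\bth})$, and $\phi(\infty)=0$. The other claims follow from continuity, weak compactness and $L(\bm0)=\Lambda(0)=g(\by)>0$.

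(b) As $-\log\phi(s)\sim s$ for $s\downarrow0$, we have $-\log\Phi_{\bth}=(1+o(1))\int r_\omega\dd\mu_{\bth}$ uniformly for bounded $\bt$. These integrals are equicontinuous in $\bt$, so $\Phi_{\bth}\to\Psi_\mu$ locally uniformly. By L\'evy's continuity theorem, the prior of $\bm{A}\bm{x}$ converges weakly. Since $g$ is bounded and continuous, the likelihood and the posterior converge too. The convergence in $C^2$ is shown in Appendix~\ref{app:C2}.

(c) The integral in \eqref{eq:grad} tends to zero uniformly in $i$, by dominated convergence. Thus $\eta_\mu(\omega_i)\le o(1)$ for all columns and $\eta_\mu(\omega_i)=o(1)$ for the retained ones, uniformly. Every point in the support of $\mu$ is a limit of retained grid points.
\end{proof}

Write $\Lambda^*=\max_\mu\Lambda(\mu)$. Our first theorem shows that the estimator spreads its variance so thinly that the law of $W$ disappears.

\begin{theorem}\label{th:univ}
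Let A1--A3 hold.
\begin{enumerate}
\item[(a)] If $\bth$ maximizes $L$ on each grid, then $L(\bth)\to\Lambda^*$, and every subsequence has a further subsequence that dissolves into a maximizer of $\Lambda$.
\item[(b)] If $W$ is exponential, then every sequence of fixed points has a subsequence that dissolves into a stationary measure.
\end{enumerate}
In both cases the signal posterior converges along the subsequence, as in Lemma~\ref{lem}(b).
\end{theorem}
\begin{proof}
By \eqref{eq:mix}, $L\le\Lambda^*$. Convolve a maximizer of $\Lambda$ with the uniform law on a cube of side $M^{-1/(2d)}$, and assign to each grid point the mass of its cell. These vectors have entries $O(M^{-1/2})$ and dissolve into that maximizer. Hence $\max L\to\Lambda^*$ by Lemma~\ref{lem}(b).

By Lemma~\ref{lem} and weak compactness, it remains to prove $\max_i\theta_i\to0$ in both cases. Suppose that this fails. Along a subsequence there are then indices $i=i(M)$ with $\theta_i\to\theta\in(0,\infty)$ and $\omega_i\to\omega$. We may also assume that $\prod_{j\ne i}\phi(\theta_jr_j)$ converges weak-$*$ in $L^\infty(\R^N)$ to a function $\Xi$. Put
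\[
F(u)=\int k\,\Xi\,e^{-ur_\omega}\dd\bt,\qquad
\ell(s)=\int k\,\Xi\,\phi(sr_\omega)\dd\bt .
\]
Both functions are holomorphic in the right half-plane and tend to zero at $+\infty$. Moreover, $\ell(s)=\E F(sW)$ and $\ell(\theta)=\lim L(\bth)\ge g(\by)>0$.

(a) For every $u>0$,
\[
F(u)=\lim\E\,\Lambda\Big(u\delta_{\omega_i}+\sum_{j\ne i}\theta_jW_j\delta_{\omega_j}\Big)\le\Lambda^*,
\]
while $\E F(\theta W)=\ell(\theta)=\Lambda^*$. Since $W$ has a PDF, $F=\Lambda^*$ on a set of positive measure. So $F$ is a positive constant, which contradicts $F(\infty)=0$.

(b) Optimality in coordinate $i$ gives $\ell(s)\le\ell(\theta)$ for all $s$. The sum of the entries of $\bth$ is bounded, while the number of grid points in any neighbourhood of $\omega$ diverges. We can therefore choose $j=j(M)\ne i$ with $\omega_j\to\omega$ and $\theta_j\to0$. Replacing $\theta_j$ by $s\in(0,\theta)$ cannot increase $L$. Here $\phi(s)=1/(1+s)$, so passing to the limit and using partial fractions gives
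\[
\ell(\theta)\ge\int\frac{k\,\Xi\dd\bt}{(1+\theta r_\omega)(1+sr_\omega)}
=\frac{\theta\ell(\theta)-s\ell(s)}{\theta-s}.
\]
This rearranges to $\ell(s)\ge\ell(\theta)$. Thus $\ell$ is constant on $(0,\theta)$, and hence on $(0,\infty)$, which contradicts $\ell(\infty)=0$.
\end{proof}

The proof of $\max L\to\Lambda^*$ does not use a PDF for $W$, so it applies to every Gaussian scale mixture with finite variance. The converse also holds.

\begin{theorem}\label{th:conv}
Let A1 hold, and let the prior be a scale family that is not a mixture of zero-mean Gaussians. Then there are a noise PDF satisfying A2 and an observation for which $\liminf\max L$ strictly exceeds the maximal likelihood of classical gridless SBL.
\end{theorem}
\begin{proof}
Let $x$ have the prior with unit scale. Let $G_w$ be the zero-mean Gaussian law with variance $w$, with $G_0=\delta_0$ and $G_\infty=0$. The mixtures of $G_w$, $w\in[0,\infty]$, form a convex weak-$*$ compact set in the dual of $C_0(\R)$, and this set does not contain the law of $x$. By the Hahn--Banach theorem and uniform approximation, there is a smooth compactly supported $F$ with
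\[
\E F(x)>\beta:=\sup_w\int F\dd G_w .
\]
Fix $\omega_0\in\Omega$, a vector $\be$ with $\be^\T\ba(\omega_0)=1$, and $c>\max|F|$. Take $\by=\bm0$ and
\[
g(\bm v)=c_\epsilon\big(c+F(-\be^\T\bm v)\big)e^{-\epsilon\|\bm v\|^2},
\]
where $c_\epsilon$ normalizes $g$. Every zero-mean Gaussian signal has likelihood at most $c_\epsilon(c+\beta)$. On the other hand, retain only the grid point nearest to $\omega_0$, with unit scale. Then $L/c_\epsilon$ converges to $\E[(c+F(x))e^{-\epsilon x^2\|\ba(\omega_0)\|^2}]$, which exceeds $c+\beta$ for small $\epsilon>0$.
\end{proof}

We now count the retained columns. For a stationary measure $\mu$, define
\begin{equation}
b(\omega)=-\int k\,\Psi_\mu\,r_\omega^{1+\tau}\dd\bt .
\end{equation}
Let $V_d$ be the volume of the unit ball in $\R^d$. The average of $(1-\|\bz\|^2)^{1/\tau}$ over this ball is
\[
c_\tau=\frac{\Gamma(1+d/2)\,\Gamma(1+1/\tau)}{\Gamma(1+d/2+1/\tau)} .
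\]

\begin{theorem}\label{th:law}
Let A1--A4 hold, and let the fixed points $\bth$ dissolve into $\mu$.

(a) If $\mu\ne0$ and $b>0$ on the contact set, then the total number $n$ of retained columns satisfies $n\rho(1/n)^{-d/2}\ge cM$ for some $c>0$ and all large $M$.

(b) Let $\omega_*$ be an atom of $\mu$ with mass $\vartheta$. Suppose that $b(\omega_*)>0$ and that $\bm H=-\nabla^2\eta_\mu(\omega_*)$ is positive definite. For every sufficiently small ball $U$ centred at $\omega_*$, the number $n$ of retained columns in $U$ satisfies
\begin{equation}\label{eq:law}
\frac{n\,\rho(1/n)^{-d/2}}{M}\to
\frac{V_d\,\big[2b(\omega_*)(\vartheta/c_\tau)^\tau\big]^{d/2}}{\sqrt{\det\bm H}} .
\end{equation}
Moreover, there are $\hat\omega\to\omega_*$ and positive $h\to0$ such that, with $\bz_i=(\bm H/2h)^{1/2}(\omega_i-\hat\omega)$,
\begin{equation}\label{eq:profile}
n\theta_i=\frac{\vartheta}{c_\tau}\big(1-\|\bz_i\|^2\big)_+^{1/\tau}+o(1)
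\end{equation}
uniformly over $\omega_i\in U$.
\end{theorem}
In particular, if $\rho(s)/s^\tau$ has a finite positive limit at zero, then \eqref{eq:law} gives $n\sim CM^{2/(2+d\tau)}$.
\begin{proof}
By A4, monotonicity and $\rho<1$, the ratio $\rho(2s)/\rho(s)$ is bounded on $(0,\infty)$. Hence $\rho(\theta r)/\rho(\theta)$ is bounded by a polynomial in $r$ that does not depend on $\theta$, and it tends to $r^\tau$ as $\theta\downarrow0$. Apply dominated convergence to \eqref{eq:grad} along an arbitrary sequence of retained indices. This shows that
\begin{equation}\label{eq:kkt}
\begin{aligned}
\eta_{\bth}(\omega_i)&=\big(b(\omega_i)+o(1)\big)\rho(\theta_i)&&\text{if }\theta_i>0,\\
\eta_{\bth}(\omega_i)&\le0&&\text{if }\theta_i=0,
\end{aligned}
\end{equation}
where $o(1)$ is uniform in $i$. Note that $b$ is continuous.

(a) Below, $c_1,c_2,\dots$ are positive constants. Let $h=\max_\Omega\eta_{\bth}$, so that $h\to0$. The largest entry of $\bth$ is at least $c_1/n$. By Lemma~\ref{lem}(c) and \eqref{eq:kkt}, $h\ge c_2\rho(1/n)$. The second derivatives of $\eta_{\bth}$ are uniformly bounded, so $\eta_{\bth}>0$ on a ball of radius $c_3\sqrt h$ around its maximizer. All grid points in this ball are retained. Together with $n\ge1$, this gives $n\ge c_4Mh^{d/2}$, and the claim follows.

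(b) Choose $U$ closed and so small that $b>0$ and $\nabla^2\eta_\mu\prec0$ on $U$. Then $\omega_*$ is the only contact point in $U$, so
\begin{equation}\label{eq:mass}
\sum_{\omega_i\in U}\theta_i\to\vartheta .
\end{equation}
Since $\max_i\theta_i\to0$, it follows that $n\to\infty$. By \eqref{eq:kkt}, for large $M$ a column in $U$ is retained if and only if $\eta_{\bth}(\omega_i)>0$.

By Lemma~\ref{lem}(b), $\eta_{\bth}$ is eventually strictly concave on $U$, with maximizer $\hat\omega\to\omega_*$ and maximum $h\to0$. We have $h>0$, because $U$ contains retained columns. Put $\bz=(\bm H/2h)^{1/2}(\omega-\hat\omega)$. Taylor's theorem and convergence in $C^2$ give
\begin{equation}\label{eq:cap}
\eta_{\bth}(\omega)=h\big(1-\|\bz\|^2+o(1)\big)
\end{equation}
uniformly for $\|\bz\|\le2$. By concavity, $\eta_{\bth}<0$ on the rest of $U$. The set where $\eta_{\bth}>0$ thus lies between two ellipsoids $\|\bz\|\le1\pm o(1)$. These have a fixed shape, and $n\to\infty$, so their diameters divided by the grid spacing diverge. The retained $\bz_i$ therefore become uniformly distributed in the unit ball, and
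\begin{equation}\label{eq:count}
n\sim MV_d(2h)^{d/2}/\sqrt{\det\bm H}.
\end{equation}

Define $\bar\theta$ by $b(\omega_*)\rho(\bar\theta)=h$, so that $\bar\theta\to0$. From \eqref{eq:kkt} and \eqref{eq:cap},
\[
\rho(\theta_i)/\rho(\bar\theta)=(1-\|\bz_i\|^2)_++o(1)
\]
uniformly over $\omega_i\in U$. The increasing functions $u\mapsto\rho(u\bar\theta)/\rho(\bar\theta)$ converge to $u^\tau$, so their inverses converge locally uniformly. Hence
\[
\theta_i/\bar\theta=(1-\|\bz_i\|^2)_+^{1/\tau}+o(1).
\]
Summing over the $n$ retained columns and using \eqref{eq:mass} gives $n\bar\theta c_\tau\to\vartheta$, which proves \eqref{eq:profile}. By A4, it also gives $h\sim b(\omega_*)(\vartheta/c_\tau)^\tau\rho(1/n)$. Substituting into \eqref{eq:count} proves \eqref{eq:law}.
\end{proof}

\subsubsection*{Remark 2}
Let $\omega$ be a contact point and put $\Lambda_\omega(u)=\Lambda(\mu+u\delta_\omega)$. If $\tau=1$, then $b(\omega)=-\Lambda_\omega''(0)$. If $\tau<1$, then $r^{1+\tau}$ is a positive multiple of $\int_0^\infty(e^{-ur}-1+ur)u^{-2-\tau}\dd u$. Since $\Lambda_\omega'(0)=0$, $b(\omega)$ is then a positive multiple of
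\[
\int_0^\infty\big(\Lambda_\omega(0)-\Lambda_\omega(u)\big)u^{-2-\tau}\dd u .
\]
So $b(\omega)>0$ is automatic when $\tau<1$ and $\mu$ maximizes $\Lambda$. Section~\ref{sec:gauss} shows that it is also automatic for $\alpha=2$ and Gaussian noise. Table~\ref{tab} lists the growth rates that \eqref{eq:law} gives for common priors. The values of $\alpha$ and $\tau$ are verified in Appendix~\ref{app:priors}.

\begin{table}
\caption{Retained columns per nondegenerate source for $d=1$}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llll}
\hline
Prior & Limit prior & $\tau$ & Order of $n$\\
\hline
Laplace, Bessel K & Gaussian & $1$ & $M^{2/3}$\\
Student-$t$, $\nu>4$ & Gaussian & $1$ & $M^{2/3}$\\
Student-$t$, $\nu=4$ & Gaussian & $1$ & $(M^2\log M)^{1/3}$\\
Student-$t$, $2<\nu<4$ & Gaussian & $\nu/2-1$ & $M^{4/(\nu+2)}$\\
Student-$t$, $1<\nu<2$ & $\nu$-stable & $2/\nu-1$ & $M^{2\nu/(\nu+2)}$\\
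Horseshoe & Cauchy & $1$ & $M^{2/3}$\\
\hline
\end{tabular}
\end{table}

\section{Gaussian Noise and Graphical Illustration}
\label{sec:gauss}

We now make the constants explicit in the standard noise model and remove the nondegeneracy hypotheses.

\subsection{The Two-Thirds Law}
Let $\alpha=2$ and let the noise be white Gaussian with precision $\lambda$. Then $\Lambda(\mu)=\mathrm{N}(\by;\bm0,\bC)$ with $\bC=\lambda^{-1}\bm I+\int\ba\ba^\T\dd\mu$. Put $\bq=\bC^{-1}\by$ and
\[
S(\omega)=\ba(\omega)^\T\bC^{-1}\ba(\omega),\quad
P(\omega)=S(\omega)-(\bq^\T\ba(\omega))^2 .
\]
The rank-one update formula of \cite{faul} reads
\[
\Lambda_\omega(u)=\frac{\Lambda(\mu)}{\sqrt{1+uS}}\exp\frac{u(S-P)}{2(1+uS)} .
\]
Hence $\eta_\mu=-\Lambda(\mu)P/2$. At a contact point, $\Lambda_\omega$ is strictly decreasing on $[0,\infty)$ and $\Lambda_\omega''(0)=-\Lambda(\mu)S^2/2$. By Remark~2, $b>0$ there for every $\tau$.

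This already has a consequence for F-SBL with the Laplace prior. Suppose that $\lambda(\ba(\omega)^\T\by)^2>\|\ba(\omega)\|^2$ for some $\omega$, so that $\mu=0$ is not stationary. Then Theorems~\ref{th:univ}(b) and~\ref{th:law}(a), applied along subsequences, show that \emph{every} fixed point retains at least $cM^{2/(d+2)}$ columns for large $M$. For the global maximizer we obtain the exact count.

\begin{theorem}\label{th:ae}
Let A1 hold and let the noise be white Gaussian. Suppose that distinct parameters have nonparallel columns, and that $\ba,\partial_1\ba,\dots,\partial_d\ba$ are linearly independent at every point. Then the following holds for almost every $\by$ and all priors that satisfy A3 and A4 with $\alpha=2$.

Let $\bth$ maximize $L$, and pass to a subsequence that dissolves into $\mu$, as Theorem~\ref{th:univ} allows. Then $\mu$ consists of at most $N$ atoms, and \eqref{eq:law} and \eqref{eq:profile} hold at each of them. If the excess kurtosis $\kappa_4$ is finite, an atom $\vartheta\delta_{\omega_*}$ is represented by
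\begin{equation}\label{eq:gausslaw}
n\sim\left(\frac{V_d^2\big[(d+2)\kappa_4\vartheta S(\omega_*)^2/3\big]^d}{\det\nabla^2P(\omega_*)}\,M^2\right)^{\frac1{d+2}}
\end{equation}
retained columns. Any other retained columns have total variance $o(1)$. If $P$ vanishes only at the atoms, there are none for large $M$.
\end{theorem}
\begin{proof}
Call a matrix \emph{feasible} if it equals $\lambda^{-1}\bm I+\int\ba\ba^\T\dd\mu'$ for a finite positive measure $\mu'$. By Theorem~\ref{th:univ}, $\bC$ minimizes $J(\bC,\by)=\log\det\bC+\by^\T\bC^{-1}\by$ over the feasible matrices.

\emph{Number of atoms.} We adapt the concavity argument of \cite{wipf}. The matrices $\int_B\ba\ba^\T\dd\mu$, with $B$ a Borel set, span the same space $\mathcal D$ as the matrices $\ba(\omega)\ba(\omega)^\T$ with $\omega$ in the support of $\mu$. So $\bC+s\bD$ is feasible for $\bD\in\mathcal D$ and small $|s|$. If $\bD\bq=\bm0$, the second term of $J$ is constant in $s$. The first is strictly concave unless $\bD=\bm0$, so minimality forces $\bD=\bm0$.

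Thus $\bD\mapsto\bD\bq$ maps $\mathcal D$ injectively into the span of the columns in the support, which has some dimension $K\le N$. The outer products of $K$ independent such columns therefore form a basis of $\mathcal D$. A combination of them has rank one only if it has a single term. Every column in the support is then parallel to one of these $K$, so the support has $K$ points.

\emph{Quadratic growth.} Let $J^*(\by)$ be the minimum of $J$. Feasible matrices have inverse at most $\lambda\bm I$, so $J^*(\by)-\lambda\|\by\|^2$ is finite and concave. By Alexandrov's theorem \cite[Sec.~6.4]{evans}, a finite concave function has a second-order Taylor expansion at almost every point. Fix such a $\by$. For any feasible $\bC'$, with $\bq'=\bC'^{-1}\by$,
\[
J^*(\by+\bm\delta)\le J(\bC',\by)+2\bq'^\T\bm\delta+\lambda\|\bm\delta\|^2 .
\]
Taking $\bC'=\bC$ shows that $\nabla J^*(\by)=2\bq$. Hence $J^*(\by+\bm\delta)\ge J^*(\by)+2\bq^\T\bm\delta-c\|\bm\delta\|^2$ for some $c>0$ and all small $\bm\delta$. With $\bm\delta=(\bq-\bq')/(c+\lambda)$, the two bounds give
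\begin{equation}\label{eq:growth}
J(\bC',\by)-J(\bC,\by)\ge\|\bq'-\bq\|^2/(c+\lambda)
\end{equation}
for all feasible $\bC'$ near $\bC$.

\emph{Nondegeneracy.} Fix an atom $\vartheta\delta_{\omega_*}$ and a direction $\xi\in\R^d\setminus\{0\}$. Write $\ba=\ba(\omega_*)$ and $\ba_s=(1+\beta s)\ba(\omega_*+s\xi)$. The derivative $\be$ of $\ba_s$ at $s=0$ is nonzero by linear independence. Choose $\beta$ so that $\be^\T\bC^{-1}\ba=0$. Since $P\ge0$ and $P(\omega_*)=0$, we have $(\bq^\T\ba)^2=\ba^\T\bC^{-1}\ba>0$. For the same reason,
\[
\ba_s^\T\bC^{-1}\ba_s-(\bq^\T\ba_s)^2=(1+\beta s)^2P(\omega_*+s\xi)
\]
has derivative zero at $s=0$, which gives $\bq^\T\be=0$.

The matrix $\bC_s=\bC+\vartheta(\ba_s\ba_s^\T-\ba\ba^\T)$ is feasible. It equals $\bC+s\bD+O(s^2)$ with $\bD=\vartheta(\be\ba^\T+\ba\be^\T)$. Expanding $J$ to second order in $\bC_s-\bC$ yields
\begin{multline*}
J(\bC_s,\by)-J(\bC,\by)=\vartheta(1+\beta s)^2P(\omega_*+s\xi)\\
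+s^2\Big[\bq^\T\bD\bC^{-1}\bD\bq-\tfrac12\operatorname{tr}\big((\bC^{-1}\bD)^2\big)\Big]+O(s^3).
\end{multline*}
Both terms in the bracket equal $\vartheta^2S(\omega_*)\,\be^\T\bC^{-1}\be$, so the bracket vanishes. On the other hand,
\[
\bC_s^{-1}\by-\bq=-s\vartheta(\bq^\T\ba)\bC^{-1}\be+O(s^2),
\]
and the linear term is nonzero. By \eqref{eq:growth}, $P(\omega_*+s\xi)\ge c's^2$ for small $s$ and some $c'>0$. Thus $\nabla^2P(\omega_*)$ is positive definite.

Theorem~\ref{th:law}(b) now applies with $\bm H=\Lambda(\mu)\nabla^2P/2$. For $\tau=1$ we have $b=\Lambda(\mu)S^2/2$ and $c_1=2/(d+2)$. Inserting $\rho(s)\sim\kappa_4s/3$ gives \eqref{eq:gausslaw}. The last two claims follow from $\mu_{\bth}\to\mu$ and Lemma~\ref{lem}(c).
\end{proof}

\subsection{Single-Source Example}
Take $d=1$ and a dictionary as in Theorem~\ref{th:ae} with unit-norm columns. Let $\by=x\ba_*$ with $\ba_*=\ba(\omega_*)$ and $\mathrm{SNR}=\lambda x^2>1$. For feasible $\bC$ and $u=\ba_*^\T\bC\ba_*$, we have $\by^\T\bC^{-1}\by\ge x^2/u$ and $\det\bC\ge u\lambda^{1-N}$. Equality holds in both only if $\mu$ is concentrated at $\omega_*$. The unique maximizer is therefore $\mu=(x^2-\lambda^{-1})\delta_{\omega_*}$, and
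\[
S(\omega_*)=x^{-2},\qquad P(\omega)=\lambda\big[1-(\ba(\omega)^\T\ba_*)^2\big].
\]
So $P$ vanishes only at $\omega_*$, where $P''=2\lambda\|\ba'(\omega_*)\|^2>0$. By Theorem~\ref{th:law}(b) and Lemma~\ref{lem}(c), for finite $\kappa_4$ the total number of retained columns is
\begin{equation}
n\sim\left(\frac{2\kappa_4(\mathrm{SNR}-1)}{\mathrm{SNR}^2\,\|\ba'(\omega_*)\|^2}\right)^{1/3}M^{2/3}.
\end{equation}
The prior enters only through $\kappa_4$, which equals $3$ for the Laplace prior.

\subsection{Graphical Perspective}
Figure~\ref{fig} shows the test function near a source for $d=1$. For the Gaussian prior, $W=1$ and $\rho=0$, so by \eqref{eq:grad} a retained column must be a zero of $\eta_{\bth}$. A strictly concave function has at most two zeros, as in \cite{duval}.

For a mixture with finite kurtosis, \eqref{eq:kkt} makes $\theta_i$ proportional to the height of $\eta_{\bth}$ above the axis. The curve must rise until the columns below it carry the variance of the source. A cap of width $w$ has height of order $w^2$ and covers $Mw$ grid points. Hence $Mw^3$ is of order one, and $n=Mw$ is of order $M^{2/3}$.

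\begin{figure}
\centering
\begin{tikzpicture}[x=2.2mm,y=10mm]
\draw (-8,0)--(8,0);
\draw[thick,domain=-7.5:7.5,samples=40] plot (\x,{(0.25-(\x)*(\x))/40});
\foreach \x in {-7.5,-6.5,...,7.5} {\draw[fill=white] (\x,0) circle (1.2pt);}
\foreach \x in {-0.5,0.5} {\fill (\x,0) circle (1.4pt);}
\node at (0,-1.6) {\footnotesize (a) Gaussian prior};
\begin{scope}[shift={(19,0)}]
\draw (-8,0)--(8,0);
\draw[thick,domain=-7.5:7.5,samples=40] plot (\x,{(25-(\x)*(\x))/40});
\foreach \x in {-7.5,-6.5,...,7.5} {\draw[fill=white] (\x,0) circle (1.2pt);}
\foreach \x in {-4.5,-3.5,...,4.5}
 {\fill (\x,0) circle (1.4pt); \draw (\x,0)--(\x,{(25-(\x)*(\x))/40});}
\node at (0,-1.6) {\footnotesize (b) Scale mixture};
\end{scope}
\end{tikzpicture}
\caption{Sketch of $\eta_{\bth}$ near a source. Filled grid points are retained and open ones are pruned. In (b), the stems are asymptotically proportional to the fitted variances.}
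\label{fig}
\end{figure}

\section{Conclusion and Outlook}
On fine grids, a continuous Gaussian scale mixture with finite variance leads to the same signal posterior as the Gaussian prior. It reaches this posterior by spreading each source over a number of columns that grows like a power of $M$. The number of retained columns is then no longer an estimate of the model order. The classical sources are recovered by merging each cluster and adding its variances. Among the priors in A3, only infinite variance changes the limiting estimator, and it does so only through $\alpha$.

Some cases remain open. Unless $W$ is exponential, we have proved that global maximizers dissolve, but not that all fixed points do. The Student-$t$ priors with $\nu=2$ or $\nu\le1$ are not covered. Finally, the almost-everywhere statement of Theorem~\ref{th:ae} is limited to $\alpha=2$ and Gaussian noise, and it does not exclude contact points without mass.

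\appendix
\subsection{Convergence of the Test Function}
\label{app:C2}
For continuous $\psi$ on $\R^N$, put $\|\psi\|_*=\sup_{\bt}(1+\|\bt\|)^{N+4}|\psi(\bt)|$ and $I_\psi(\ba)=\int|\ba^\T\bt|^\alpha\psi(\bt)\dd\bt$. We claim that, on compact subsets of $\R^N\setminus\{\bm0\}$, the $C^2$ norm of $I_\psi$ is at most a constant times $\|\psi\|_*$.

First let $\psi$ be smooth with compact support. As $\alpha\ge1$, $I_\psi$ and its gradient are bounded directly. The Radon transform
\[
\mathcal R_\psi(\ba,s)=\|\ba\|^{-1}\int_{\ba^\T\bt=s}\psi
\]
is smooth and satisfies $\partial_{a_j}\mathcal R_\psi=-\partial_s\mathcal R_{t_j\psi}$. Since $I_\psi=\int|s|^\alpha\mathcal R_\psi\dd s$, two integrations by parts give
\[
\partial_{a_j}\partial_{a_l}I_\psi(\ba)=\int\mathcal R_{t_jt_l\psi}(\ba,s)\,m_\alpha(\mathrm{d}s).
\]
Here $m_\alpha=\alpha(\alpha-1)|s|^{\alpha-2}\mathrm{d}s$ for $\alpha>1$, and $m_1=2\delta_0$. The integrand is at most a constant times $\|\psi\|_*(1+|s|)^{-3}$, which is $m_\alpha$-integrable. This proves the claim for such $\psi$. By approximation in $\|\cdot\|_*$, it extends to all continuous, rapidly decaying $\psi$.

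In Lemma~\ref{lem}(b), $\psi=k(\Phi_{\bth}-\Psi_\mu)$ satisfies $\|\psi\|_*\to0$, by A2 and locally uniform convergence. Since $\eta_{\bth}-\eta_\mu=-\frac12I_\psi\circ\ba$, A1 gives convergence in $C^2(\Omega)$.

\subsection{The Priors in Table~\ref{tab}}
\label{app:priors}
Rescaling the family lets us normalize any finite mean of $W$ to one. If $\phi''(0+)=\infty$, then $\rho'=\phi''/\phi-(\phi'/\phi)^2\sim\phi''$ at zero. Below, $c$ denotes varying positive constants.

The Laplace and Bessel K priors have $\alpha=2$ and a gamma-distributed $W$. The horseshoe \cite{horseshoe} is the law of the product of independent Gaussian and Cauchy variables. It therefore satisfies A3 with $\alpha=1$ and a half-normal $W$. In these cases $\operatorname{Var}W<\infty$.

The Student-$t$ prior with $\nu>2$ has $\alpha=2$ and an inverse-gamma $W$, whose PDF is asymptotic to $cw^{-1-\nu/2}$. For $\nu>4$ its variance is finite. Otherwise $\phi''(s)=\E W^2e^{-sW}$ is asymptotic to $c\log(1/s)$ for $\nu=4$ and to $cs^{\nu/2-2}$ for $\nu<4$. Integration gives $\rho(s)\sim cs\log(1/s)$ and $\rho(s)\sim cs^{\nu/2-1}$, respectively.

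Now let $1<\nu<2$. Up to scale, the characteristic function is $\chi(t)=ct^{\nu/2}K_{\nu/2}(t)$ for $t>0$. It decreases from one to zero and solves $\chi''+(1-\nu)\chi'/t=\chi$. Hence $\phi(s)=\chi(s^{1/\nu})$ is positive and decreasing, and
\begin{equation}\label{eq:ode}
\phi''(s)=\nu^{-2}s^{2/\nu-2}\phi(s).
\end{equation}
The derivatives of $s^{2/\nu-2}$ alternate in sign. By Leibniz's rule and induction, so do those of $\phi$. Bernstein's theorem \cite[Sec.~XIII.4]{feller} then gives $\phi(s)=\E e^{-sW}$ for some $W\ge0$, so that $\chi(t)=\E e^{-W|t|^\nu}$.

We have $W>0$ almost surely because $\phi(\infty)=0$, and $\E W<\infty$ because \eqref{eq:ode} is integrable at zero. Inverting the Laplace transforms in \eqref{eq:ode} shows that $w^2$ times the law of $W$ is the convolution of this law with $cw^{1-2/\nu}\mathrm{d}w$. So $W$ has a PDF, and A3 holds with $\alpha=\nu$. Finally, \eqref{eq:ode} gives $\rho(s)\sim cs^{2/\nu-1}$.

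\end{document}
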